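# The Sequential Algorithm for Elastic I-optimal Design of Generalized Linear Models Can Take Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Deng construct Elastic I-optimal designs by repeatedly adding the candidate point of largest sensitivity and reoptimizing all weights. They prove convergence but give no rate. We determine the worst case of this algorithm when the weights are computed exactly and the criterion matrix is nonsingular. Take any first-order generalized linear model with $l$ parameters and a positive continuous weight function, on a region with nonempty interior. For every target efficiency $\theta<1$ above a constant multiple of $(\log l)/l$, we construct a finite candidate pool on which the algorithm needs $\exp(\Omega(\theta l))$ iterations. The initial points are well spread in the pool, and no ties occur. An upper bound for all such starts matches the exponent up to a constant when $\theta$ is fixed, and up to a factor of order $\log(1/\theta)$ when $\theta$ is small. Both bounds also hold for Kiefer's $\Phi_p$-criteria with $0<p<\infty$, although the count for D-optimality is known to be polynomial.

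*Keywords:* Candidate pool; Fedorov–Wynn algorithm; Iteration complexity; Lower bound; Prediction-oriented design

## 1 Introduction

In a generalized linear model (GLM), the mean $\mu(x)$ of the response depends on $x\in\Omega\subset\mathbb R^d$ through a linear predictor $\beta^Tg(x)$ with $\beta\in\mathbb R^l$. Once $\beta$ is fixed, a design $\xi$ with points $x_i$ and weights $\lambda_i$ has information matrix
$$M(\xi)=\sum_i\lambda_if(x_i)f(x_i)^T,\qquad f(x)=\sqrt{w(x)}\,g(x),$$
where $w$ is the weight function of the model. Li and Deng (2018) measure the prediction error of $\xi$ under a probability distribution $F$ by the Elastic I-criterion
$$\mathrm{EI}(\xi)=\operatorname{tr}\big(AM(\xi)^{-1}\big),\qquad A=\int\nabla_\beta\mu\,(\nabla_\beta\mu)^T\,dF .$$
Their Algorithm 2 starts from $l+1$ points, adds one candidate at a time, and reoptimizes the weights after each addition. It converges on every finite pool, and it met their stopping rule within 100 iterations in all their examples. It is natural to ask whether convergence can be strengthened to an iteration bound polynomial in $l$.

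The algorithm descends from those of Wynn (1970) and Fedorov (1972), and is close to that of Yang, Biedermann and Tang (2013). In optimization it is called the fully corrective Frank–Wolfe method. For D-optimality, the analysis of Khachiyan (1996) gives a polynomial bound. For other criteria, Schmid, Seufert and Bortz (2024) prove sublinear and linear rates whose constants depend on the smoothness and geometry of the instance. Ahipaşaoğlu (2015) bounds the iterations of line-search versions for A-optimality, assuming that $f^TM^{-1}f$ stays bounded along the run. None of these rates for other criteria is a bound in terms of $l$ and the target efficiency alone.

In the other direction, Jaggi (2013) and Pokutta (2026) give polynomial lower bounds that apply to full correction on other feasible sets. Exponential examples are known for the simplex method (Klee and Minty, 1972) and for Wolfe's method (De Loera, Haddock and Rademacher, 2020). They are also known for Kelley's method, where the standard example exploits nonunique solutions of the subproblems (Nesterov, 2004, Section 3.3). We know of no superpolynomial lower bound for the design algorithm.

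We show that, with exact weights, nonsingular $A$ and a well-spread start, the worst-case number of iterations needed to reach any fixed efficiency is $\exp(\Theta(l))$. The lower bound holds for every first-order GLM satisfying a mild condition and for every prescribed $F$ with nonsingular $A$. Only the pool and the start are constructed. The bound concerns the true efficiency, so a better stopping rule would not help. It also shows that polynomially many iterations guarantee an efficiency of at most $O((\log l)/l)$. By comparison, the D-optimal design, which ignores $F$, always has efficiency at least $1/l$.

Section 2 fixes the criterion and the algorithm. Section 3 studies optimal weights when the criterion has widely separated scales. Section 4 states the bounds and gives the construction, Section 5 gives an explicit example, and Section 6 discusses limitations. Proofs are collected in the Appendix.

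## 2 The Criterion and the Sequential Algorithm

Fix a positive definite matrix $A$ and $0<p<\infty$. Put
$$V(\xi)=A^{1/2}M(\xi)^{-1}A^{1/2},\qquad \Phi_p(\xi)=\big(\operatorname{tr}V(\xi)^p\big)^{1/p},$$
with $\Phi_p=\infty$ for singular $M$. The EI-criterion is the case $p=1$. The efficiency of $\xi$ on a finite pool $\mathcal C$ is $\mathrm{Eff}(\xi)=\Phi_p(\xi^*)/\Phi_p(\xi)$, where $\xi^*$ is optimal on $\mathcal C$. The sensitivity of a point $x$ is
$$s(x,\xi)=f(x)^TH(\xi)f(x),\qquad H(\xi)=\frac{M^{-1}A^{1/2}V^{p-1}A^{1/2}M^{-1}}{\operatorname{tr}V^p}.$$
We use two standard facts (Li and Deng, 2018, Theorems 1 and 4). A design that is optimal on a set $X$ has $s(x,\xi)\le1$ on $X$. Also,
$$\mathrm{LEff}(\xi):=1\Big/\max_{x\in\mathcal C}s(x,\xi)\le\mathrm{Eff}(\xi).$$

**The algorithm.** Choose a target $\theta\in(0,1)$ and a set $X^0\subset\mathcal C$ of $l+1$ points whose regressors span $\mathbb R^l$. For $t=0,1,\dots$:

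1. Let $\xi^t$ be an optimal design on $X^t$.
2. Stop if $\mathrm{LEff}(\xi^t)\ge\theta$.
3. Otherwise, add a maximizer of $s(\cdot,\xi^t)$ over $\mathcal C$ to $X^t$ to obtain $X^{t+1}$.

An iteration means one addition. This is Li and Deng's Algorithm 2 with exact weights and no iteration cap, as in their convergence proof. The next definition separates the effect of dimension from that of a poor start.

**Definition 1.** The start is *regular* if $f(x)^TS_0^{-1}f(x)\le l^2$ for all $x\in\mathcal C$, where $S_0=\sum_{x\in X^0}f(x)f(x)^T$.

By Cramer's rule, any start containing $l$ points that maximize the absolute determinant of their regressors is regular.

## 3 Optimal Weights on a Fixed Set of Points

For $H\succeq0$ and a finite set $Z\subset\mathbb R^n$, write
$$\|z\|_H=(z^THz)^{1/2},\qquad \mathcal H(Z)=\{H\succeq0:\|z\|_H\le1\text{ for all }z\in Z\}.$$
This set is compact when $Z$ spans $\mathbb R^n$. Let $\gamma=p/(p+1)$. For $A=KK^T\succeq0$, put $\Psi_A(H)=\operatorname{tr}(K^THK)^\gamma$, which does not depend on the choice of $K$. The first lemma is classical duality (Pukelsheim, 2006, Chapter 7).

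**Lemma 1.** Let $A\succ0$, and let $\xi$ be optimal on a spanning set $Z$ of regressors. Then $H(\xi)$ is the unique maximizer of $\Psi_A$ on $\mathcal H(Z)$, and the maximum is $\Phi_p(\xi)^\gamma$.

We call this maximizer the *optimal matrix* of $Z$. The next two lemmas describe the maximizers when $A$ has several scales.

**Lemma 2.** Let $\mathcal H$ be a compact set of positive semidefinite matrices. Suppose that $K_1^THK_1$ is nonsingular at every maximizer of $\Psi_{K_1K_1^T}$ on $\mathcal H$. Let $H_\eta$ maximize $\Psi_{K_1K_1^T+\eta^2K_2K_2^T}$ on $\mathcal H$. Then every limit point of $H_\eta$ as $\eta\downarrow0$ maximizes $\Psi_{K_1K_1^T}$. Among those maximizers, it maximizes $\operatorname{tr}S(H)^\gamma$, where
$$S(H)=K_2^THK_2-K_2^THK_1(K_1^THK_1)^{-1}K_1^THK_2 .$$

**Lemma 3.** Let $\mathcal B$ be a linearly independent set. Give each member a level in $\{0,\dots,k\}$, with every level occurring. Let $\kappa_h$ be a combination of the members of level at most $h$, with a positive coefficient on every member of level $h$. Put $A=\sum_h\eta_h^2\kappa_h\kappa_h^T$ with $\eta_0=1$.

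Given $\tau>0$, if $\eta_1,\dots,\eta_k>0$ are chosen successively small enough, then every maximizer $H$ of $\Psi_A$ on $\mathcal H(\mathcal B)$ satisfies
$$\big|z^THz'-\mathbf 1\{z,z'\text{ have the same level}\}\big|<\tau\qquad(z,z'\in\mathcal B).$$

We call the matrix of these indicators the *ideal Gram matrix*.

## 4 Iteration Complexity of the Sequential Algorithm

### 4.1 Lower and Upper Bounds

The lower bounds use the following assumption. It holds for first-order logistic and Poisson regression on the cube, for every $\beta$.

**Assumption M.** The basis is $g(x)=(1,x^T)^T$, so that $l=d+1\ge2$. The function $w$ is positive and continuous at some interior point $x^\circ$ of $\Omega$.

**Theorem 1 (Lower bound).** There are absolute constants $c_1,C_1>0$ with the following property. Let Assumption M hold, let $A\succ0$ and $0<p<\infty$, and let $C_1(\log l)/l\le\theta<1$. Then there are a finite pool $\mathcal C\subset\Omega$ and a regular start such that
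$$\mathrm{Eff}(\xi^t)<\theta\qquad\text{for all }t\le\exp(c_1\theta l).$$
The points added to reach these designs are unique maximizers of the sensitivity. On the other hand, two suitable candidates together with $X^0$ support a design of efficiency above $0.99$.

**Theorem 2 (Upper bound).** Let $l\ge2$, $A\succ0$ and $0<p<\infty$. For any regressors, finite pool, regular start and rule for breaking ties:

1. if $(\log l)/l\le\theta\le1/12$, the algorithm stops within $\exp\{13\,\theta l\log(1/\theta)\}$ iterations;
2. for every $\theta\in(0,1)$, it stops within $\exp(C_\theta l)$ iterations, where $C_\theta$ depends only on $\theta$.

**Remark 1.** D-optimality behaves differently. An iteration with $\mathrm{LEff}<\theta$ raises $\log\det M$ by at least $\log(1/\theta)-1+\theta$ (Khachiyan, 1996). From a regular start, the total rise is at most $l\log(l(l+1))$. For fixed $\theta$, the worst case is therefore $O(l\log l)$ at $p=0$ and $\exp(\Theta(l))$ at every finite $p>0$.

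### 4.2 Slow Sequences

We first reduce the lower bound to a statement about vectors.

**Definition 2.** Let $R>1$, let $A_0\succ0$, and let $Z_0$ be a basis of $\mathbb R^n$. Given $z_0,\dots,z_{T-1}$, put $Z_t=Z_0\cup\{z_0,\dots,z_{t-1}\}$, and let $H_t$ be the optimal matrix of $Z_t$ for $A_0$. The sequence is *$R$-slow* if, for every $t<T$,
$$\|z_t\|_{H_t}>R\qquad\text{and}\qquad\|z_t\|_{H_t}>\|z_u\|_{H_t}\quad(t<u<T).$$

**Proposition 1.** Let Assumption M hold, and let $A\succ0$ and $\tau>0$. Suppose that $\mathbb R^n$, with $n=l-2$, contains an $R$-slow sequence of length $T$. Then there are a pool of $T+l+3$ points in $\Omega$ and a start with these properties:

1. without the stopping test, each of the first $T$ additions is a unique maximizer of the sensitivity;
2. $|\mathrm{Eff}(\xi^t)-R^{-2}|<\tau$ for $0\le t\le T$;
3. two candidates together with $X^0$ support a design of efficiency above $1-\tau$.

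The start is regular if $Z_0$ is orthonormal, $|z_t|^2\le n/4$ for all $t$, and $R^2\le l$.

**Proposition 2.** For suitable absolute constants $c_1,C_1>0$, let $C_1(\log l)/l\le\theta<1$, $l\ge2$ and $0<p<\infty$. Then $\mathbb R^n$, with $n=l-2$, contains a $2\theta^{-1/2}$-slow sequence of length at least $\exp(c_1\theta l)$, with $Z_0$ orthonormal and $|z_t|^2\le n/4$.

Theorem 1 follows from these two propositions.

### 4.3 The Construction

We now describe the vectors used for Proposition 2. Let $C_0$ be a large absolute constant. Choose a power of two $D\in(n/4,n/2]$ and an even integer $m\in[256/\theta,258/\theta]$, and put
$$k=\Big\lfloor\frac D{C_0m}\Big\rfloor,\qquad T=2^k,\qquad L=6\sqrt m,\qquad\rho=\frac1{40\sqrt m}.$$
If $C_1$ is large enough, then $k\ge\max(4,\log_2n)$ and $T\ge\exp(c_1\theta l)$.

Let $E\subset\mathbb R^n$ be the span of the first $D$ coordinates. The orthonormal basis $Z_0$ has two parts. In $E$, take the rows of a normalized Hadamard matrix whose columns have been multiplied by independent random signs. In $E^\perp$, take a fixed orthonormal basis, and name $2k$ of its members $c_{h,i}$, for $1\le h\le k$ and $i\in\{1,2\}$.

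A *node* $v$ is a word over $\{1,2\}$ of length less than $k$. Its *depth* $h$ is its length plus one. Each node receives $2m$ *markers* $q_{v,j}$, uniform on $\{\pm D^{-1/2}\}^D\subset E$. The markers are independent of one another and of $Z_0$. Let $J_1=\{1,\dots,m\}$ and $J_2=\{m+1,\dots,2m\}$, and define
$$\alpha_{h,i}=1+\frac{2h-i}{2k}\in[1,2),$$
$$\bar a_{v,j}=q_{v,j}-\tfrac12(-1)^jc_{h,i}\quad(j\in J_i),\qquad \bar b_{v,i}=\frac{\alpha_{h,i}}{\sqrt m}\sum_{j\in J_i}(-1)^jq_{v,j}.$$
These vectors satisfy
$$\bar b_{v,i}=\frac{\alpha_{h,i}\sqrt m}2\,c_{h,i}+\frac{\alpha_{h,i}}{\sqrt m}\sum_{j\in J_i}(-1)^j\bar a_{v,j}.\tag{1}$$
For a small $\varepsilon>0$, the *links* $a_{v,j}$ and the *switches* $b_{v,i}$ are
$$a_{v,j}=\bar a_{v,j}-\varepsilon\bar a_{v,j+1},\qquad b_{v,1}=\bar b_{v,1}-\varepsilon\bar a_{v1,1},\qquad b_{v,2}=\bar b_{v,2}+\varepsilon\bar a_{v1,1}-\varepsilon\bar a_{v2,1}.$$
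Terms with nonexistent indices are zero. The *schedule* is the list $\mathcal S(\emptyset)$, defined recursively by
$$\mathcal S(v)=\big(a_{v,1},\dots,a_{v,2m},\;b_{v,1},\;\mathcal S(v1),\;b_{v,2},\;\mathcal S(v2)\big).$$
Its length is $N=(2^k-1)(2m+2)$, and $T\le N\le4^k$. Finally, put
$$\kappa_0=\bar a_{\emptyset,1},\qquad\kappa_h=\alpha_{h,1}c_{h,1}+\alpha_{h,2}c_{h,2},\qquad A_0=\sum_{h=0}^k\eta_h^2\kappa_h\kappa_h^T+\delta I,$$
with $\eta_0=1$ and small positive numbers $\eta_1,\dots,\eta_k,\delta$.

The mechanism is as follows. Once the links of a node have been added, identity (1) gives its waiting switches norms close to $\alpha_{h,i}\sqrt m/2$, so deeper switches are chosen first. The $\varepsilon$-term of a switch makes the links of a child attractive, one after another. The second switch cancels the $\varepsilon$-term of the first. This releases the whole first subtree, and the second subtree can reuse the same vectors $c_{h,i}$. Short *filler* vectors are inserted whenever a later scheduled vector might otherwise be chosen too early.

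## 5 An Explicit Example

The constant $c_1$ is very small. At Li and Deng's target $\theta=0.99$, a binary counter in the spirit of Klee and Minty (1972) shows the effect in small dimensions. Its start is not claimed to be regular.

Let $e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+1}$. For nonempty $S\subset\{1,\dots,r\}$, put
$$\nu_S=\frac{r+|S|}{2r^2},\qquad z_S=(1+\nu_S)e_0-e_{\min S}-2\sum_{i\in S,\ i\ne\min S}e_i .$$
Take
$$Z_0=\{e_0,\,e_0-e_1,\dots,e_0-e_r\},\qquad\kappa=3^{r+1}e_0-\sum_{i=1}^r3^ie_i,\qquad A_0=\kappa\kappa^T+\delta I .$$
For $0\le t\le2^r-2$, let $O_t$ be the set of positions of the zeros in the $r$-digit binary expansion of $t$, with position 1 the least significant.

**Theorem 3.** For small $\delta>0$, the sequence $z_{O_0},\dots,z_{O_{2^r-2}}$ is $(1+\frac1{2r})$-slow. Consequently, under Assumption M with $3\le d\le101$, and for any $A\succ0$ and $0<p<\infty$, there are a pool of $2^{d-2}+d+3$ points and a start such that $\mathrm{Eff}(\xi^t)<0.99$ for all $t<2^{d-2}$.

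Thus nine factors and 140 candidates are enough to exceed the cap of 100 iterations.

## 6 Discussion

No polynomial iteration bound holds for the algorithm over general finite pools, even from regular starts. The cause is the rule for selecting points, which compares derivatives and ignores how far the criterion can actually fall. In our instances, exponentially many points have large sensitivity and negligible benefit, while two overlooked points would finish the job.

The instances are worst cases. The pools are necessarily exponentially large, as product grids are. They are also highly anisotropic and lie near a single point of $\Omega$, and some optimal weights are extremely small. The results do not describe typical runs or floating-point implementations.

Three questions remain open. The first is whether the lower bound holds on a product grid when only $\beta$ and $F$ may be chosen. The second is whether it survives the deletion of points of zero weight, as in Yang et al. (2013). The third is the factor $\log(1/\theta)$ between our exponents. The same factor separates the bounds of Alon (2009) for nearly orthogonal vectors.

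## References

Ahipaşaoğlu, S. D. (2015). A first-order algorithm for the A-optimal experimental design problem: a mathematical programming approach. *Statistics and Computing* 25. arXiv:1311.2335.

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18, 3–15.

De Loera, J. A., Haddock, J. and Rademacher, L. (2020). The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing* 49, 138–169.

Fedorov, V. V. (1972). *Theory of Optimal Experiments*. Academic Press.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, no. 52.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *Proceedings of ICML*, 427–435.

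Khachiyan, L. G. (1996). Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research* 21, 307–320.

Klee, V. and Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III*, 159–175. Academic Press.

Li, Y. and Deng, X. (2018). An efficient algorithm for Elastic I-optimal design of generalized linear models. arXiv:1801.05861.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Pokutta, S. (2026). The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.

Pukelsheim, F. (2006). *Optimal Design of Experiments*. SIAM.

Schmid, J., Seufert, P. and Bortz, M. (2024). Adaptive discretization algorithms for locally optimal experimental design. arXiv:2406.01541.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

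Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics* 41, 1655–1664.

Yang, M., Biedermann, S. and Tang, E. (2013). On optimal designs for nonlinear models: a general and efficient algorithm. *Journal of the American Statistical Association* 108, 1411–1420.

## Appendix

### Proof of Lemma 1

Write $M,V,H$ for the values at $\xi$. Optimality of $\xi$ gives $H\in\mathcal H(Z)$. Since $A^{1/2}HA^{1/2}=V^{p+1}/\operatorname{tr}V^p$, we have $\Psi_A(H)=\Phi_p(\xi)^\gamma$. The gradient of $\Psi_A$ at $H$ is a positive multiple of $A^{1/2}V^{-1}A^{1/2}=M$. Every $H'\in\mathcal H(Z)$ satisfies $\operatorname{tr}(MH')\le1=\operatorname{tr}(MH)$. Strict concavity of $\Psi_A$ completes the proof. ∎

### Proof of Lemma 2

The first claim follows from uniform convergence of the objectives. For the second, work on a compact neighborhood of the maximizers on which $P=K_1^THK_1$ is nonsingular. Let $\Gamma=[K_1,\eta K_2]^TH[K_1,\eta K_2]$.

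The nonzero eigenvalues of $\Gamma$ are those of $H^{1/2}(K_1K_1^T+\eta^2K_2K_2^T)H^{1/2}$. By Weyl's inequality, its leading eigenvalues are those of $P$ up to $O(\eta^2)$. Block elimination gives $\Gamma=U\operatorname{diag}(P,\eta^2S(H))U^T$ with $U=I+O(\eta)$. Hence the remaining eigenvalues are $\eta^2(1+O(\eta))$ times those of $S(H)$. Since $\gamma<1$, we have uniformly
$$\operatorname{tr}\Gamma^\gamma=\operatorname{tr}P^\gamma+\eta^{2\gamma}\{\operatorname{tr}S(H)^\gamma+o(1)\}.$$
Compare $H_\eta$ with any maximizer of $\operatorname{tr}P^\gamma$, divide by $\eta^{2\gamma}$, and pass to the limit. ∎

### Proof of Lemma 3

Work in the span of $\mathcal B$, and call $H^{1/2}z$ the image of $z$. The Gram matrix of the images of $\mathcal B$ ranges over all positive semidefinite matrices with diagonal at most one. We use induction on $k$. For $k=0$, a positive combination of vectors in the unit ball is longest exactly when they all equal one unit vector.

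For the inductive step, apply the result to the levels below $k$ with a tolerance $\tau'$. For small $\tau'$, the images of $\kappa_0,\dots,\kappa_{k-1}$ are linearly independent, because their coefficients are triangular. Apply Lemma 2 as $\eta_k\downarrow0$. At any limit point, the lower levels are within $\tau'$ of ideal. Given those levels, the limit point maximizes the distance from the image of $\kappa_k$ to the span of the images of $\kappa_0,\dots,\kappa_{k-1}$.

Let $u_z>0$ be the coefficients of $\kappa_k$ on level $k$. The maximal distance is at least $\sum u_z$, since all of level $k$ can be sent to a new orthogonal unit vector.

Now let $\tau'\downarrow0$, and take any limit of these configurations. Its lower levels are ideal, and the span above is the span of all lower-level images. The projection of $\sum u_zH^{1/2}z$ orthogonal to that span has length at least $\sum u_z$. This forces all images of level $k$ to equal one unit vector orthogonal to the lower levels.

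By compactness, a small enough $\tau'$, independent of $\eta_1,\dots,\eta_{k-1}$, puts every limit point within $\tau/2$ of ideal. A small enough $\eta_k$ then gives the claim. ∎

### Proof of Proposition 1

Index points by $(u,z)\in\mathbb R\times\mathbb R^n$ through $x=x^\circ+\sigma G(u,z^T)^T$, where $\sigma>0$ and $G$ is nonsingular. The start consists of the $l+1$ points
$$(\pm1/R,0),\qquad(0,0),\qquad(0,z)\quad(z\in Z_0).$$
The pool also contains $(0,z_0),\dots,(0,z_{T-1})$ and $(\pm1,0)$. It lies in $\Omega$ for small $\sigma$.

We have $g(x)=P(1,u,z^T)^T$ with $P=\begin{pmatrix}1&0\\x^\circ&\sigma G\end{pmatrix}$. Sensitivities, efficiencies and regularity are unchanged if we replace $f$ by $P^{-1}f/\sqrt{w(x^\circ)}$ and $A$ by $\sigma^2P^{-1}AP^{-T}$. As $\sigma\downarrow0$, each new regressor is $(1,u,z^T)^T$ times a factor tending to one. The new criterion matrix tends to
$$\operatorname{diag}(0,G^{-1}A^\circ G^{-T}),\qquad A^\circ=(-x^\circ,I)A(-x^\circ,I)^T\succ0 .$$
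Choose $G$ so that this limit is $\operatorname{diag}(0,1,\eta^2A_0)$.

Fix $t\le T$, and consider the start together with $(0,z_0),\dots,(0,z_{t-1})$. Its feasible set lies between multiples, tending to one, of the limiting feasible set. Thus, as $\sigma\downarrow0$, every limit point of its optimal matrix solves the limiting problem. Next let $\eta\downarrow0$, apply Lemma 2, and let $H$ be a limit point. Label its blocks $0,u,z$.

First, $H$ maximizes $H_{uu}$. The points $(\pm1/R,0)$ give
$$H_{00}+H_{uu}/R^2+2|H_{0u}|/R\le1 .$$
The value $H_{uu}=R^2$ is attainable, and it forces row $0$ of $H$ to vanish. Hence $H_{zz}\in\mathcal H(Z_t)$.

Second, $H$ maximizes $\Psi_{A_0}(H_{zz}-H_{zu}H_{uz}/R^2)$ among such matrices. The argument of $\Psi_{A_0}$ lies in $\mathcal H(Z_t)$, and $\operatorname{diag}(0,R^2,H_t)$ is feasible. By Lemma 1, the argument equals $H_t$. Then $H_{zz}\succeq H_t$ is also a maximizer on $\mathcal H(Z_t)$, so $H_{zz}=H_t$. We conclude that $H=\operatorname{diag}(0,R^2,H_t)$.

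Choose $\eta$ small and then $\sigma$ small. The sensitivities are close to $R^2$ at $(\pm1,0)$ and close to $\|z\|_{H_t}^2$ at $(0,z)$. The strict inequalities of Definition 2 now give part 1 by induction on $t$.

The maximum of $\Psi$ is close to $R^{2\gamma}$ on each of these sets. It is close to $1$ on every subset of the pool that contains the start and $(\pm1,0)$, because the largest feasible value of $H_{uu}$ is then $1$ in the limit. Lemma 1 gives parts 2 and 3.

Finally, $f^TS_0^{-1}f$ is the least sum of squared coefficients expressing $f$ through the starting regressors. Under the stated conditions, its limit is at most $|z|^2+(1+\sqrt n|z|)^2<l^2$ at $(0,z)$, and at most $(1+R^2)/2<l^2$ at $(\pm1,0)$. So the start is regular for small $\sigma$. ∎

### Proof of Proposition 2

We use two probability bounds. The first follows the argument of Hsu, Kakade and Zhang (2012).

**Lemma 4.** Let $\varphi\in E$ be random, with $\mathbb E\,e^{y^T\varphi}\le e^{|y|^2/(2D)}$ for all $y\in E$. For a fixed $G\succeq0$ on $E$, with probability at least $1-e^{-4k}$,
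$$\varphi^TG\varphi\le(2\operatorname{tr}G+16k\|G\|)/D .$$

*Proof.* Assume $G\ne0$. Put $\lambda=D/(4\|G\|)$, and let $\zeta$ be an independent standard normal vector. Then
$$\mathbb E\,e^{\lambda\varphi^TG\varphi}=\mathbb E\,e^{\sqrt{2\lambda}\,\zeta^TG^{1/2}\varphi}\le\det\Big(I-\frac G{2\|G\|}\Big)^{-1/2}\le e^{\operatorname{tr}G/(2\|G\|)} .$$
Apply Markov's inequality. ∎

The hypothesis holds for a marker, for a member of $Z_0\cap E$, and for $m^{-1/2}$ times a signed sum of at most $m$ distinct markers.

The second bound is a case of Vershynin (2012, Theorem 5.39). A $D\times n'$ matrix of independent random signs has least singular value at least $\sqrt D-C\sqrt{n'}-u$ with probability at least $1-2e^{-cu^2}$, for absolute constants $c,C>0$. Hence, for large $C_0$, any fixed collection of at most $2km$ markers forms a matrix with least singular value at least $1/2$, except with probability $e^{-4k}$.

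**Step 1: stages and working sets.** A *stage* is a proper initial segment of the schedule. Its vectors are *entered*, and the following vector is *next*. The root is *active*. If an active node $v$ of depth less than $k$ has $i\ge1$ entered switches, then $vi$ is also active. The active nodes therefore form a path.

A marker is *exposed* if its link is entered or next. The entered vectors and $A_0$ involve only exposed markers. The order of the schedule gives two facts.

- If the next vector is a link, it belongs to the deepest active node, which has no entered switch. All other active nodes have all their links entered.
- If the next vector is a switch of $v$, then $v$ is active and all active nodes have all their links entered. Each later vector is a switch of $v$ or of an ancestor of $v$, or belongs to a node with no exposed marker.

The *working set* $\mathcal B$ of the stage has the following members.

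- The entered links of the active node of depth $h$ have level $h-1$.
- For each $(h,i)$, there is one vector of level $h$. It is $b_{v,i}$ if an active node $v$ of depth $h$ has entered that switch, and $c_{h,i}$ otherwise.
- If the next vector is a link $a_{v,j}$ of depth $h$, then $\bar a_{v,j}/L$ has level $h-1$.

We check that the $\kappa_h$ have the form required in Lemma 3. If an active node $v$ has $j-1$ entered links, then
$$\bar a_{v,1}=\sum_{j'<j}\varepsilon^{j'-1}a_{v,j'}+\varepsilon^{j-1}\bar a_{v,j}.\tag{2}$$
This is a positive combination of all the working vectors that come from links of $v$, and it settles $\kappa_0$.

Let $h\ge1$. If no active node of depth $h$ has an entered switch, level $h$ consists of $c_{h,1}$ and $c_{h,2}$, and there is nothing to prove. Otherwise, let $v$ be that node. For each entered switch, (1) replaces $\alpha_{h,i}c_{h,i}$ by $2\bar b_{v,i}/\sqrt m$ plus a combination of links of level $h-1$. Summing over the entered switches gives
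$$\sum\bar b_{v,i}=\sum b_{v,i}+\varepsilon\bar a_{v',1},$$
where $v'$ is the active child of $v$, and the last term is absent if $h=k$. Applying (2) to $v'$ gives positive coefficients on the rest of level $h$.

**Step 2: a feasible matrix for each stage.** Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. We define a linear map $W:\mathbb R^n\to\mathbb R^{k+1}$. Put
$$Wc_{h,i}=\begin{cases}e_h&\text{if }c_{h,i}\in\mathcal B,\\[2pt]\dfrac{2}{\alpha_{h,i}\sqrt m}\,e_h&\text{otherwise,}\end{cases}$$
and let $W$ vanish on the other basis vectors of $E^\perp$. For each exposed marker of an active node $v$ of depth $h$, prescribe
$$Wq_{v,j}=\chi e_{h-1}+\tfrac12(-1)^jWc_{h,i}\qquad(j\in J_i).$$
Here $\chi=L$ if $a_{v,j}$ is next, and $\chi=1$ otherwise.

Let $Q$ have these markers as columns, and let $U$ have their prescribed images as columns. On $E$, set $W_E=U(Q^TQ)^{-1}Q^T$. The matrix $Q$ has at most $2km$ columns, and
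$$\|U\|\le\sqrt{2m}+\tfrac12\sqrt{2m}+L\le9\sqrt m .$$

Let $\mathcal G$ be the event that both of the following hold at every stage.

- The least singular value of $Q$ is at least $1/2$, so that $\|W_E\|\le18\sqrt m$.
- We have $|W\varphi|\le1/4$ whenever $\varphi$ is a member of $Z_0\cap E$, a marker of an inactive node, or a vector $\bar b_{v,i}/\alpha_{h,i}$ of an inactive node.

Each such $\varphi$ is independent of $Q$. The matrix $W_E^TW_E$ has rank at most $k+1$. Given the first condition, Lemma 4 therefore bounds $|W\varphi|^2$ by $6480\,km/D$, which is at most $1/16$ for large $C_0$. A union bound gives
$$\Pr(\mathcal G^c)\le N(1+N+D)e^{-4k}\le3(2/e)^{4k}.$$

Work on $\mathcal G$, and first take $\varepsilon=0$. The working vectors are linearly independent. Indeed, by (1) they have the same span as the columns of $Q$ together with the $c_{h,i}$, and they are equally numerous. The map $W$ sends each working vector of level $h$ to $e_h$. For switches, this follows from (1) because $m$ is even. Outside $\mathcal B$, we have the following bounds.

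| Vector $z$ | Bound on $\lvert Wz\rvert$ |
|---|---|
| member of $Z_0$ | $1/4$ |
| entered link of an inactive node | $3/4$ |
| entered switch of an inactive node | $1/2$ |
| vector of $E$ with length at most $2\rho$ | $0.9$ |

All these bounds are below one, so the following holds for all small $\varepsilon$ and $\tau'$.

$(\ast)$ For every $\Gamma\succeq0$ entrywise within $\tau'$ of the ideal Gram matrix, there is $H^\circ\succeq0$ that has Gram matrix $\Gamma$ on $\mathcal B$ and satisfies $\|z\|_{H^\circ}\le1$ for every vector in the table.

To see this, realize $\Gamma$ by vectors close to the corresponding $e_h$ in a larger space. This is possible by continuity of the matrix square root. By linear independence, a small perturbation $W'$ of $W$ sends the working vectors to them exactly. Take $H^\circ=W'^TW'$.

**Step 3: the optimal matrix at a stage.** Fix $\tau>0$. We claim that $\varepsilon<\tau$, the $\eta_h$ and $\delta$ can be chosen, independently of the random signs, so that the following holds on $\mathcal G$. Take any stage and any finite set $Y\subset E$ of vectors of length at most $2\rho$. Let $H$ be the optimal matrix of the set consisting of $Z_0$, the entered vectors and $Y$. Then:

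- if the next vector is a link $a_{v,j}$,
$$\|\bar a_{v,j}\|_H\ge L-\tau;\tag{3}$$
- if the next vector is a switch, every unentered switch of an active node satisfies
$$\big|\,\|\bar b_{v,i}\|_H-\alpha_{h,i}\sqrt m/2\,\big|\le\tau.\tag{4}$$

There are finitely many stages and sign patterns, so each smallness requirement can be met for all of them at once. Take $\varepsilon$ and $\tau'$ small, and then choose the $\eta_h$ by Lemma 3 with tolerance $\tau'$.

Let $A'=\sum_h\eta_h^2\kappa_h\kappa_h^T$, and let $\Psi^*$ be the maximum of $\Psi_{A'}$ on $\mathcal H(\mathcal B)$. The value of $\Psi_{A'}$ depends only on the Gram matrix on $\mathcal B$. By Lemma 3 and $(\ast)$, the value $\Psi^*$ is attained by a matrix that is feasible for the whole set, whatever $Y$ is.

Let $H$ now be a limit point of optimal matrices as $\delta\downarrow0$, with $Y$ allowed to vary. All these matrices lie in the compact set $\mathcal H(Z_0)$, where $\Psi_{A_0}\to\Psi_{A'}$ uniformly. Thus $\Psi_{A'}(H)\ge\Psi^*$.

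Suppose that the next vector is a link. Either $\|\bar a_{v,j}\|_H>L$, or $H\in\mathcal H(\mathcal B)$. In the second case $H$ is a maximizer there, and Lemma 3 gives $\|\bar a_{v,j}\|_H^2>L^2(1-\tau')$.

Suppose that the next vector is a switch. Then $H\in\mathcal H(\mathcal B)$, so its Gram matrix on $\mathcal B$ is within $\tau'$ of ideal. In (1), the norm of $c_{h,i}$ tends to one and the norm of the alternating sum tends to zero as $\varepsilon,\tau'\to0$. Here we use $\operatorname{tr}H\le n$ to replace $\bar a_{v,j}$ by $a_{v,j}$.

If $\varepsilon$ and $\tau'$ were small enough, all limit points satisfy (3) and (4) with $\tau/2$ in place of $\tau$. A small enough $\delta$ proves the claim.

**Step 4: the sequence.** Put $r(t)=2^{1-t/T}\rho$, which lies in $[\rho,2\rho]$ for $0\le t\le T$. Start at the empty stage. At time $t<T$, write $\|\cdot\|_t=\|\cdot\|_{H_t}$, and let $\bar z$ be the next vector with its $\varepsilon$-terms removed. Define
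$$\omega_t=\max\{\|y\|_t:y\in E,\ |y|=1\},\qquad S_t=\max\{\|\bar z\|_t,\ r(t+\tfrac12)\,\omega_t\}.$$
If $r(t+\frac12)\omega_t\ge\|\bar z\|_t$, let $z_t$ be the filler $r(t)y$, where $y$ attains $\omega_t$ and is chosen by a fixed rule. Otherwise, let $z_t$ be the next vector, and advance the stage.

The event that a given stage is reached at time $t$ depends only on $Z_0$ and the markers exposed at that stage. On that event, the same is true of $H_t$. Conditionally on this information, the unexposed markers are still independent and uniform.

Let $\varphi$ be an unexposed marker, or the unexposed part of a sum $m^{-1/2}\sum_{j\in J_i}(-1)^jq_{v,j}$. There are at most $N$ such vectors. The compression of $H_t$ to $E$ has trace at most $D$ and norm $\omega_t^2$. For large $C_0$, we have $16k/D\le\rho^2/64$. By Lemma 4, except with probability $TNe^{-4k}\le(2/e)^{4k}$, all these vectors at all times satisfy
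$$\|\varphi\|_t\le2+\rho\omega_t/8\le2+S_t/8 .\tag{5}$$
Since $4(2/e)^{4k}<1$, we can fix signs for which both $\mathcal G$ and (5) hold.

**Step 5: the sequence is slow.** Below, $O(\tau)$ hides factors depending only on $n$ and $m$. Since $\operatorname{tr}H_t\le n$, the $\varepsilon$-terms change each norm by $O(\tau)$. We bound the vectors that follow the next one in the schedule. Recall that $\sqrt m\ge16$.

*The next vector is a link.* By (3), $S_t\ge6\sqrt m-\tau$. By (5), each later link has norm at most $5/2+S_t/8+O(\tau)$. The marker of an entered link has norm at most $3/2+O(\tau)$, and the marker of the next link has norm at most $S_t+1/2$. Splitting a switch into its entered, next and unexposed markers bounds its norm by
$$2\Big(\tfrac32\sqrt m+\frac{S_t}{\sqrt m}+2+\frac{S_t}8\Big)+O(\tau)\le\tfrac{13}4\sqrt m+\tfrac38S_t+O(\tau).$$
Hence every later scheduled vector has norm at most $0.92\,S_t+O(\tau)$.

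*The next vector is a switch of $v$.* By (4), $S_t\ge\sqrt m/2-\tau\ge8-\tau$. A later switch of $v$ or of an ancestor has a value of $\alpha$ smaller by at least $1/(2k)$. By (4), its norm is at most $S_t-\sqrt m/(4k)+O(\tau)$. Every other later vector belongs to a node with no exposed marker. By (5), its norm is at most
$$4+S_t/4+O(\tau)\le\tfrac34S_t+O(\tau).$$

In both cases, each later filler has norm at most $r(t+1)\omega_t\le2^{-1/(2T)}S_t$.

If $z_t$ is a filler, then $\|z_t\|_t=2^{1/(2T)}S_t$, while the next scheduled vector has norm at most $S_t+O(\tau)$. If $z_t$ is the next scheduled vector, then $\|z_t\|_t\ge S_t-O(\tau)$. All the resulting gaps are bounded below independently of $\tau$. Taking $\tau$ small at the outset therefore gives $\|z_t\|_t>\|z_u\|_t$ for $u>t$, and
$$\|z_t\|_t\ge\sqrt m/2-O(\tau)>2\theta^{-1/2}.$$
Finally, $|z_t|\le3\sqrt m$, and $9m\le n/4$ for large $C_0$. ∎

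### Proof of Theorem 1

Apply Proposition 1 to the sequence of Proposition 2, with $R=2\theta^{-1/2}$ and $\tau=\min(\theta/2,0.01)$. We have $R^2\le l$ when $C_1$ is large, so the start is regular. For $t\le T$,
$$\mathrm{LEff}(\xi^t)\le\mathrm{Eff}(\xi^t)<\theta/4+\theta/2<\theta .$$
In particular, the stopping test is never passed. The remaining claims are parts 1 and 3 of Proposition 1. ∎

### Proof of Theorem 2

The proof combines a determinant potential, as in Khachiyan (1996), with the tensor powers used by Alon (2009). Change coordinates so that $S_0=I$. Then $|f(x)|^2\le l^2$ on $\mathcal C$.

Let $j\ge1$ be an integer, and let $N_j=\binom{l+j-1}j$ be the dimension of the space of symmetric $j$-tensors. We claim that fewer than $\theta^{-j}$ iterations occur whenever
$$\theta^{-j}\ge2N_j\,j\log_2(4l^3/\theta).\tag{6}$$

Suppose instead that $T=\lfloor\theta^{-j}\rfloor$ regressors $f_0,\dots,f_{T-1}$ are added. Put $H_t=H(\xi^t)$ and $y_t=H_tf_t/\|f_t\|_{H_t}$. By the Cauchy–Schwarz inequality, $|y_t^Tf(x)|\le1$ on $X^t$, and hence $|y_t|^2\le l+1$. Since the stopping test failed, $(y_t^Tf_t)^2>1/\theta$.

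On the space of symmetric $j$-tensors, define
$$F_t=f_t^{\otimes j},\qquad Y_t=y_t^{\otimes j},\qquad G_t=(l+1)^{-j}I+\sum_{u<t}F_uF_u^T .$$
For $t<T$, we have $Y_t^TG_tY_t\le1+t\le\theta^{-j}<(Y_t^TF_t)^2$. Therefore $F_t^TG_t^{-1}F_t>1$, and $\det G_{t+1}>2\det G_t$. On the other hand,
$$G_T\preceq\{1+T(l^2(l+1))^j\}G_0\preceq(4l^3/\theta)^jG_0 .$$
Thus $T<N_j\,j\log_2(4l^3/\theta)$. This contradicts (6), because $T\ge\theta^{-j}/2$.

For part 1, take $j=\lceil12\theta l\rceil$. The hypotheses force $l\ge40$, so $12\log l\le j\le13\theta l$. Then
$$\theta N_j^{1/j}\le e\theta(1+l/j)\le e/6<1/2 .$$
Also $\log_2(4l^3/\theta)\le\log_2(4l^4)\le j$ and $2j^2\le2^j$. Hence (6) holds.

For part 2, take $j=al$ with an integer $a$. Then $N_j\le(e(1+a))^l$. There is a constant $K_\theta$ with $2l\log_2(4l^3/\theta)\le K_\theta^{\,l}$ for all $l$. Condition (6) holds once $\theta^{-a}\ge e\,a(1+a)K_\theta$, which is true for some $a$ depending only on $\theta$. ∎

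### Proof of Theorem 3

Note that $1/(2r)<\nu_S\le1/r$. Fix $t$ and write $O=O_t$. For $i\notin O$, put $S_i=\{i\}\cup\{j\in O:j>i\}$. This set equals $O_u$ for some $u<t$. Define $y$ by
$$y_0=1,\qquad y_j=0\quad(j\in O),\qquad y_i=\nu_{S_i}\quad(i\notin O).$$

We first show that $yy^T\in\mathcal H(Z_t)$. The constraints from $Z_0$ are immediate, and $z_S^Ty\ge-1$ for every $S$. For $u<t$, let $i$ be the most significant position where $u$ and $t$ differ, so that $i\in O_u\setminus O$. If $i=\min O_u$, then $O_u=S_i$ and $z_{O_u}^Ty=1$. Otherwise, $z_{O_u}^Ty\le1+1/r-2y_i<1$.

The vectors $e_0$, $e_0-e_j$ for $j\in O$, and $z_{S_i}$ for $i\notin O$ form a basis. Each has inner product one with $y$. Moreover,
$$\kappa=\sum_{i\notin O}3^iz_{S_i}+\sum_{j\in O}\Big(3^j-2\sum_{i\notin O,\ i<j}3^i\Big)(e_0-e_j)+u_0e_0 ,$$
where $u_0\ge3^{r+1}-2\sum_{i=1}^r3^i>0$. All the coefficients are positive. By the equality case of the triangle inequality, $yy^T$ is the unique maximizer of $\|\kappa\|_H$ on $\mathcal H(Z_t)$. Hence $H_t\to yy^T$ as $\delta\downarrow0$.

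If $S\subset O$, then $z_S^Ty=1+\nu_S$. This is largest only at $S=O$, where it exceeds $1+1/(2r)$. If $S\not\subset O$, then $|z_S^Ty|<1+1/(2r)$. The sequence is therefore slow for small $\delta$.

Apply Proposition 1 with $r=d-2$ and $T=2^r-1$. For $r\le99$, we have $(1+\frac1{2r})^{-2}<0.99$, which gives the second statement. ∎
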